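\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\Top}{\mathsf{Top}}

\title{Time-Query Tradeoffs for Randomized Convex Optimization:\\ High Accuracy Needs Superquadratic Work}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove unconditional running time lower bounds for minimizing a $1$-Lipschitz convex function on the $d$-dimensional unit ball with a first order oracle. They hold for randomized algorithms with unlimited memory, on a function that is fixed before the run. Let the target accuracy be $\alpha=2^{-L}$, with $L\le 2^{\sqrt d}$. When $L$ exceeds a fixed polynomial in $d$, every algorithm using exact real arithmetic needs $\tilde\Omega(d^{5/4}L)$ oracle calls or $\tilde\Omega(d^{9/4}L)$ further operations. In this regime, therefore, no method combines the query count of cutting planes with the iteration cost of gradient descent, whatever the exponent of matrix multiplication. For an oracle accurate to $O(L)$ bits, the same tradeoff holds on a word RAM with $O(L)$-bit words once $L\ge d$. For such an oracle we also show that multitape Turing machines need $\tilde\Omega(d^{5/4}L)$ calls or $\tilde\Omega(d^{9/4}L^2)$ steps, already when $\alpha$ is a small enough inverse polynomial in $d$. The proof applies a marked subspace argument, of the kind introduced for memory lower bounds, to the Fourier spectrum of a short computation.
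\end{abstract}

\section{Introduction}
A first order method has two costs: the oracle calls it makes, and the computation it performs between them. Let $F$ be convex and $1$-Lipschitz on the unit ball of $\R^d$, and let an oracle return $F(w)$ and a subgradient at any chosen point $w$. The goal is a point whose value is within $\alpha=2^{-L}$ of the minimum. The first cost is settled. For $\alpha\le 1/d$ it is $\Theta(dL)$, with or without randomization \cite{NY83,BGP17}.

Much less is known about the second. Gradient descent spends $O(d)$ operations per call, but makes $1/\alpha^2$ calls. Cutting plane methods make $O(dL)$ calls, and a long line of work has brought their cost down to $O(d^2)$ operations per call \cite{Vai96,LSW15,JLSW20,OG26}. Reading the subgradients accounts for only $\Omega(d^2L)$ operations in total. This leaves a basic question: can one method have both $\tilde O(dL)$ calls and $\tilde O(d)$ work per call?

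The analogous question for memory \cite{WS19} has a negative answer \cite{MSSV22,BZJ23,CP23,MNS26}. In particular, Menart, Nikolov and Shamir \cite{MNS26} showed that nearly optimal query complexity needs nearly quadratic memory, and they list the cubic running time of cutting planes as one of the gaps behind their work. Memory bounds do not settle the question of time, since an algorithm that stores all its subgradients has already filled a quadratic memory. A nearly quadratic running time is also not implausible. If the matrix multiplication exponent $\omega$ equals $2$, then quadratics can be minimized in $d^{2+o(1)}$ operations, and linear programs with $d$ variables and $O(d)$ constraints can be solved in $d^{2+1/18+o(1)}$ operations per digit \cite{JSWZ21}.

\subsection{Contributions.}
We answer the question negatively in the following settings. Throughout, $L\le 2^{\sqrt d}$, and $\tilde\Omega$ hides powers of $\log(dL)$. Consider a randomized algorithm that succeeds with constant probability on every instance. Unless it makes $\tilde\Omega(d^{5/4}L)$ oracle calls, it needs
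\begin{itemize}
\item $\tilde\Omega(d^{9/4}L)$ exact real operations, if $L\ge d^C$ for a universal constant $C$ (Theorem~\ref{thm:real});
\item $\tilde\Omega(d^{9/4}L)$ steps on a RAM with $O(L)$-bit words, if $L\ge d$ (Theorem~\ref{thm:bits});
\item $\tilde\Omega(d^{9/4}L^2)$ steps on a multitape Turing machine, if $\alpha\le d^{-1000}$ (Theorem~\ref{thm:bits}).
\end{itemize}
The oracle is exact in the first case and accurate to $O(L)$ bits in the other two. If each call is charged for the $d$ numbers it transfers, these become bounds on total time with no condition on the number of calls. We know of no earlier bound above $d^2L$ operations for randomized algorithms with a first order oracle. A recent preprint gives $\omega\le 9/4$ \cite{OAI26}. By our bound, no further progress on $\omega$ can take general convex minimization below that exponent in these regimes.

There are two limitations. First, the exponent $9/4$ does not match the cubic upper bound, and we do not claim that it is optimal. Second, the random access results need exponentially small $\alpha$. This regime arises in applications of cutting planes \cite{JLSW20}. Some restriction of the form $L\ge d^{\Omega(1)}$ is also necessary in our nonuniform models, because a precomputed decision tree uses only $O(d^2L^2)$ operations \cite{OG26}.

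\subsection{Comparison to Previous Approaches.}
\paragraph{Previous lower bounds.}
Jiang, Lee, Song and Wong conjectured that cubic time is necessary for the \emph{feasibility} problem, in which the oracle returns separating hyperplanes \cite[Conjecture 1.7]{JLSW20}. The closest work to ours is by Obozov and Gasnikov \cite{OG26}, who propose arithmetic lower bounds for that problem. For deterministic algorithms their bound is $\Omega(d^2L\min\{d,L\})$. For randomized algorithms it is $\tilde\Omega(d^{7/3}L)$, or $\tilde\Omega(d^{5/2}L)$ under an optimal query budget, once $L$ passes an unquantified threshold. They place the solution on the graph of a matrix and hide the useful part of each normal under a large vector orthogonal to that graph. We use such masks as well.

Feasibility bounds do not imply bounds for minimization. A separation oracle may return whichever violated constraint is least helpful. A first order oracle has to return the largest piece of the function, along with its value.

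Memory lower bounds do treat the first order oracle. They combine a barrier, which keeps queries near the kernel of a random matrix \cite{MSSV22}, with a Nemirovski function \cite{Nem94}, whose vectors are discovered one at a time. The paper \cite{MNS26} adds a version of the wall function of \cite{BJLLS19}. It also proves that a short message about the matrix locates kernel vectors only near a low-dimensional \emph{marked subspace}. In its randomized construction the number of Nemirovski vectors is about $d/\sqrt m$ for memory $m$, which is constant at the scale $m\approx d^2$ that we need.

\paragraph{Our approach.}
In $cd^2$ steps an algorithm reads only $cd^2$ stored numbers, however large its memory is. We show that this is too few to remove the mask from one fresh vector. The proof fixes a computation path and takes the Fourier transform of the set of inputs that follow it. Only frequencies near the kernel of the matrix matter, and these concentrate near a marked subspace.

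We then need a fixed function that forces many removals in sequence. In suitable coordinates, its main part is
\[
\max_{j\le N}\big\{(N+1-j)\,D\,\cW(z)-\ip{x_j}{z}\big\},
\]
where $D$ is a constant and $\cW$ is a wall. The wall takes the place of the usual constant offsets. Term $j+1$ stays hidden until a query nearly determines $x_j$. A good minimizer exists as long as $N^2\lesssim\sqrt d$, which gives about $d^{1/4}$ stages for each $\log d$ bits of accuracy.

The main obstacle is that the subgradients of the wall themselves reveal $x_j$. We build the wall from exponentially many random facets, each with its own mask. A change of measure shows that all the facets seen in a stage can be generated from one masked copy of $x_j$, losing a polynomial factor in probability per facet.

\subsection{Additional Related Work.}
Cutting a computation into windows that touch little data goes back to I/O complexity \cite{HK81}, and simulating memory accesses by communication is standard for data structures \cite{MNSW98}. Quadratic lower bounds for online matrix-vector products are known in algebraic models \cite{FHM01} and for cell probes over large fields \cite{CGL15}. Those bounds require the exact product as output, while an optimizer needs only a few digits of each hidden vector. Memory-query tradeoffs for feasibility are studied in \cite{Bla24,YB26}.

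\section{Preliminaries}
\paragraph{Real arithmetic.}
A \emph{real algorithm} is a probability distribution over computation trees. A node applies one of $+,-,\times,\div,\sqrt{\cdot}$ to earlier values or arbitrary real constants, branches on a sign, calls the oracle, or outputs a point. Queries and outputs are lists of earlier values and lie in the unit ball. We count arithmetic and branching nodes as operations. The trees may depend on $d$ and $\alpha$ in any way.

\paragraph{Finite precision.}
Fix a constant $\kappa\ge1$. A \emph{block machine} has a cache of $m$ bits and an unbounded array of bits. At most $(dL)^\kappa$ sets of array positions, each of size at most $W$, are declared in advance to be blocks. They may overlap. A \emph{probe} reads or writes one block. The cache and a free random string determine the next probe, query or output. The cache is then updated by an arbitrary function of these and of the data received. The oracle is a fixed map that gives the value and each coordinate of a subgradient to within $2^{-\kappa L}$. The machine must work for every such oracle.

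\paragraph{Notation.}
Logarithms are in base $2$. We set $\Lambda=\log(dL)$, $n=\lfloor d/5\rfloor$ and $p=d-n$, so that $p\ge4n$ and $d\le6n$. Points are written $w=(v,u)\in\R^p\times\R^n$. For $B\in\R^{n\times p}$ we put $A=[\,I\ \ B^\top]$, so that $Aw=v+B^\top u$. We identify $\R^n$ with $\R^n\times\{0\}\subset\R^{n+1}$. The standard Gaussian measure and its density are both denoted $\gamma$. All strategies are measurable, and $d$ is always large in terms of the constants in use. Appendix~\ref{app:facts} collects the results that we quote.

\section{Masked Vector Game}\label{sec:game}
Algorithm~\ref{alg:game} models a short stretch of a computation. Bob stands for everything stored before it, and Alice for the processor, which has just received a masked vector. We write $\ell=\log(1/\sigma)$.

\begin{algorithm}[h]
\caption{\textit{Masked Vector Game}}\label{alg:game}
\begin{algorithmic}[1]
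\REQUIRE dimension $d$, signal size $\sigma$, tolerance $\delta$
\STATE Bob receives $B$, uniform on $[-1/d,1/d]^{n\times p}$
\STATE Sample $(y,x)\in\R^p\times\R^n$ from $\gamma$. Alice receives $g=T_B(y,x):=(y,\,By+\sigma x)$
\STATE They run a protocol, and Alice announces $x'\in\R^n$
\STATE They win if $\|y\|\le d$, $\|x\|\le2\sqrt n$ and $\|x'-x\|\le\delta\sqrt n$
\end{algorithmic}
\end{algorithm}

In a \emph{bit protocol}, Alice sends at most $n\ell/4$ bits, Bob sends at most $n^2\ell/8$ bits, and local computation is free. In a \emph{real protocol}, Alice has registers that initially hold $g$ and $1$, and Bob dictates at most $d^4$ instructions one at a time. An instruction is an arithmetic operation, a sign test whose result Bob sees, or the loading of any real number Bob chooses. At most $n^2/8$ numbers may be loaded, and $x'$ is read from registers. Both kinds of protocol may use shared randomness.

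\begin{proposition}\label{prop:game}
There are universal constants $C_0,C_1$ such that the following hold for every fixed $\delta\in(0,10^{-3})$ and all large $d$.
\begin{enumerate}
\item[(a)] If $\sigma\le d^{-100}$, every bit protocol wins with probability at most $(C_0\delta)^{n/2}$.
\item[(b)] If $\ell\ge d^{C_1}$, every real protocol wins with probability at most $(C_0\delta)^{n/2}$.
\end{enumerate}
\end{proposition}

By taking $\delta$ small, we can afford to lose a factor $2^{O(n)}$ in probability when reducing to this game. We prove (a) here. Part (b) needs a union bound over real messages, which is given in Appendix~\ref{app:real}.

\subsection{Proof of Proposition~\ref{prop:game}(a)}
\paragraph{Proof preliminaries.}
The probability density
\[
\varphi(t)=\frac12\Big(\frac{1-\cos t}{\pi t^2}+\frac{1+\cos t}{\pi(t-\pi)^2}\Big)
\]
averages two Fej\'er kernels, so its Fourier transform vanishes outside $[-1,1]$. It satisfies $1/(\pi(|t|+\pi)^2)\le\varphi(t)\le1$. Let $\nu$ be the measure on $\R^d$ with density $\varphi^{\otimes d}$. Then $\gamma\le C^d\nu$ for a universal $C$. We may therefore draw $(y,x)$ from $\nu$, at the price of a factor $C^{6n}$.

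\paragraph{Marking a subspace.}
The next lemma is a version, for measures, of the marked subspace principle of \cite{MNS26}.

\begin{lemma}\label{lem:mark}
Let $\mu$ be a fixed probability measure on $\R^p\times\R^n$, and let $\sigma\le d^{-100}$. Except with probability $\sigma^{n^2/2}$ over $B$, there is a subspace $\cL\subset\R^n$ of dimension at most $n/2$ with
\[
\mu\{w=(v,u):\ \|Aw\|_\infty\le1,\ \dist(u,\cL)\ge1/\sigma\}\le\sigma^{p/2}.
\]
\end{lemma}
\begin{proof}
Let $k=\lceil n/2\rceil$, and draw $w_1,\dots,w_k$ independently from $\mu$. Consider the event that $\|Aw_i\|_\infty\le1$ and $\dist(u_i,\Span(u_{<i}))\ge1/\sigma$ for all $i$. If $B$ has no suitable $\cL$, this event has probability at least $\sigma^{kp/2}$ given $B$.

Now fix samples that meet the distance conditions. The matrix with rows $u_i$ has Gram determinant at least $\sigma^{-2k}$. By the Cauchy--Binet formula, it has a $k\times k$ minor of absolute value at least $(\sigma\sqrt n)^{-k}$. Condition on the entries of a column of $B$ outside this minor. The $k$ constraints on that column then hold with probability at most $(d/2)^k2^k(\sigma\sqrt n)^k\le(d^2\sigma)^k$. The columns are independent, so the event has probability at most $(d^2\sigma)^{kp}\le\sigma^{3kp/4}$. Markov's inequality bounds the exceptional probability by $\sigma^{kp/4}\le\sigma^{n^2/2}$.
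\end{proof}

\paragraph{What one transcript reveals.}
For a Borel set $\cG\subseteq[-2d,2d]^d$ and a guess $x'$, define
\[
\Exc(B,\cG,x')=\nu\{T_B(y,x)\in\cG,\ \|x-x'\|\le2\delta\sqrt n\}-(2e^5\delta)^{n/2}\,\nu\{T_B(y,x)\in\cG\}.
\]

\begin{lemma}\label{lem:oneset}
Let $\sigma\le d^{-100}$. For fixed $\cG$ and $x'$, we have $\PP_B[\Exc(B,\cG,x')>\sigma^{n/3}]\le\sigma^{n^2/2}$.
\end{lemma}
\begin{proof}
We may assume that $\cG$ has positive volume. Let $\mu$ have density proportional to $|\widehat{1_\cG}|^2$. Fix a matrix $B$ for which Lemma~\ref{lem:mark} provides a subspace $\cL$.

Put $f=1_\cG\circ T_B$. Then $\|f\|_2^2\le\sigma^{-n}(4d)^d$. The probability measure proportional to $|\hat f|^2$ is the image of $\mu$ under $T_B^\top w=(Aw,\sigma u)$. For $\xi\in\R^n$, let
\[
\Psi(\xi)=\int f(y,x)\,e^{i\ip{\xi}{x}}\,d\nu(y,x).
\]
This is the inner product of $f$ with a function that has $L^2$ norm at most $1$ and spectrum in $(0,-\xi)+[-1,1]^d$. Plancherel's identity and Cauchy--Schwarz give
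\[
|\Psi(\xi)|^2\le\sigma^{-n}(4d)^d\,\mu\{\|Aw\|_\infty\le1,\ \|\sigma u+\xi\|_\infty\le1\}.
\]
If $\dist(\xi,\cL)\ge2\sqrt n$, the set on the right is contained in the set of Lemma~\ref{lem:mark}. Since $p\ge4n$, we then have $|\Psi(\xi)|\le(4d)^{d/2}\sigma^{n/2}$. For every $\xi$ we have $|\Psi(\xi)|\le\nu\{T_B\in\cG\}$.

Draw $\xi\sim N(0,(2\delta)^{-2}I_n)$. Since $\cL^\perp$ has dimension at least $n/2$,
\[
\PP[\dist(\xi,\cL)<2\sqrt n]\le e^{2n}\,\E\, e^{-\dist(\xi,\cL)^2/2}\le e^{2n}(2\delta)^{n/2}.
\]
Moreover, $\E\,e^{i\ip{\xi}{x-x'}}=e^{-\|x-x'\|^2/(8\delta^2)}$ is positive, and is at least $e^{-n/2}$ when $\|x-x'\|\le2\delta\sqrt n$. The first term of $\Exc$ is thus at most
\[
e^{n/2}\,\E|\Psi(\xi)|\le(2e^5\delta)^{n/2}\,\nu\{T_B\in\cG\}+e^{n/2}(4d)^{d/2}\sigma^{n/2}.
\]
The last summand is at most $\sigma^{n/3}$.
\end{proof}

\paragraph{Concluding the proof.}
Fix the shared randomness. Let Alice round each coordinate of her guess to $\delta\mathbb Z\cap[-d,d]$, and append the result to the transcript. There are at most $d^{2n}\le\sigma^{-n/50}$ rounded guesses. On a win, the rounded guess is within $2\delta\sqrt n$ of $x$, and $g\in[-2d,2d]^d$.

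For a transcript $\pi$, let $\cG_\pi$ be the set of Alice's inputs in this cube that are consistent with $\pi$. It does not depend on $B$. There are at most $\sigma^{-n^2/4}$ transcripts. So except with probability $\sigma^{n^2/4}$ over $B$, all of them have excess at most $\sigma^{n/3}$. For a given $B$, at most $\sigma^{-n/4-n/50}$ transcripts can occur, and their sets are disjoint. Summing over them, the probability of a win under $\nu$ is at most
\[
(2e^5\delta)^{n/2}+\sigma^{n/20}+\sigma^{n^2/4}.
\]
Multiplying by $C^{6n}$ proves (a). \qed

\section{Lower Bounds for Randomized Algorithms}\label{sec:main}
In both theorems, the hard function and its oracle are chosen without seeing the algorithm's randomness.

\begin{theorem}\label{thm:real}
There is a universal constant $C$ such that the following holds for $d\ge C$ and $d^C\le L\le2^{\sqrt d}$. Suppose a real algorithm makes at most $d^{5/4}L/\Lambda^3$ queries and at most $d^{9/4}L/\Lambda^2$ operations. Then there is a $1$-Lipschitz convex function, with a fixed exact first order oracle, on which its output has suboptimality greater than $2^{-L}$ with probability at least $1-1/d$.
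\end{theorem}

\begin{theorem}\label{thm:bits}
Fix $\kappa\ge1$, let $d$ be large in terms of $\kappa$, and let $1000\log d\le L\le2^{\sqrt d}$. Suppose a block machine has a cache of $m\le10^{-4}d^2L$ bits, makes at most $d^{5/4}L/\Lambda^3$ queries, and makes at most
\[
\frac{d^{5/4}L^2}{\Lambda^3}\min\Big\{1,\frac dW\Big\}
\]
probes. Then there is a $1$-Lipschitz convex function, with a fixed oracle of error $2^{-\kappa L}$, on which its output has suboptimality greater than $2^{-L}$ with probability at least $1-1/d$.
\end{theorem}

Theorem~\ref{thm:bits} has the following consequences for successful algorithms within its query budget.
\begin{itemize}
\item A RAM with $O(L)$-bit words and $(dL)^{O(1)}$ cells is a block machine with $W=O(L)$. It needs $\Omega(d^{5/4}L\min\{d,L\}/\Lambda^3)$ steps. A balanced search tree handles larger address spaces, at the loss of one more factor $\Lambda$.
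\item A multitape Turing machine that exchanges $O(L)$-bit numbers with the oracle needs $\Omega(d^{9/4}L^2/\Lambda^3)$ steps. To see this, cut its tapes into blocks of length $d$, and cache the oracle tapes and the blocks around each head. Then $d$ steps cost $O(1)$ probes.
\end{itemize}

\subsection{Proof of Theorems~\ref{thm:real} and~\ref{thm:bits}}
\paragraph{Hard instance.}
Let $\delta$ be a small universal constant, to be fixed in Section~\ref{sec:reduction}. Set
\begin{gather*}
D=\frac{20}\delta,\qquad \tau=20\sqrt\Lambda,\qquad N=\Big\lfloor\Big(\frac{\sqrt n}{8D\tau}\Big)^{1/2}\Big\rfloor,\qquad M=2^n,\\
E=\Big\lfloor\frac{L}{100\log d}\Big\rfloor,\qquad \sigma=d^{-11E},\qquad \rho_e=d^{-3e},\qquad \lambda_e=\sigma^8d^{-11e}\quad(e\in[E]).
\end{gather*}
Then $\sigma\le d^{-100}$, $\ell\ge L/10$, $\lambda_e\ge\sigma^9\ge\alpha$, $\tau\le30d^{1/4}$ and $N\le d^{1/4}$. Also,
\begin{equation}\label{eq:stages}
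EN=\Omega\big(d^{1/4}L/\Lambda^{5/4}\big).
\end{equation}

Sample $B$ as in the game. For each \emph{epoch} $e\in[E]$, sample independent standard Gaussian pairs $(y_{e,j},x_{e,j})\in\R^p\times\R^n$ for $j\in[N]$. Also sample independent standard Gaussian \emph{facets} $(b_{e,i},a_{e,i})\in\R^p\times\R^{n+1}$ for $i\in[M]$. Let $\tilde x_{e,1},\dots,\tilde x_{e,N}$ be the Gram--Schmidt orthonormalization of $x_{e,1},\dots,x_{e,N}$. Starting from $c_1=0$, define centers, local coordinates and slabs by
\begin{gather*}
c_{e+1}=c_e+\rho_e\,d\sum_{j\le N}\tilde x_{e,j},\qquad z_e(w)=\Big(\frac{u-c_e}{\rho_e},\,1\Big)\in\R^{n+1},\\
\cK_{e,j}=\{a\in\R^{n+1}:\ |\ip{a}{\tilde x_{e,j'}}|\le\tau\text{ for all }j'\le j\}.
\end{gather*}
The masked affine functions and the walls are
\begin{gather*}
\psi_{e,j}(w)=\ip{x_{e,j}}{z_e(w)}+\frac{\ip{y_{e,j}}{Aw}}{\sigma\rho_e},\qquad
\phi_{e,i}(w)=\ip{a_{e,i}}{z_e(w)}+\frac{\ip{b_{e,i}}{Aw}}{\sigma^2\rho_e},\\
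\cW_{e,j}(w)=\max\{\phi_{e,i}(w):\ a_{e,i}\in\cK_{e,j}\}.
\end{gather*}
Note that $\sigma\rho_e\nabla\psi_{e,j}=T_B(y_{e,j},x_{e,j})$ is an input for Alice. Finally, let
\begin{align*}
f_{e,j}&=\max\Big\{\max_{j'\le j}\big\{1+(N+1-j')D\,\cW_{e,j}-\psi_{e,j'}\big\},\ \underbrace{d^2(\|z_e\|_\infty-d^2)}_{\text{guard}}\Big\},\\
F_{e,j}&=\max\Big\{\underbrace{\tfrac12\|Aw\|_\infty-\tfrac14\sigma^4}_{\text{barrier}},\ \max_{e'<e}\lambda_{e'}f_{e',N},\ \lambda_ef_{e,j}\Big\}.
\end{align*}
The objective is $F=F_{E,N}$.

Each $F_{e,j}$ is a maximum of finitely many affine \emph{pieces}. A piece comes from the barrier, from a guard, or from one facet together with one function $\psi$. We order all possible pieces lexicographically, and the oracle returns the value and gradient of the first maximizing piece. In finite precision, it rounds down to multiples of $2^{-\kappa L-1}$. It rounds the value once, and it rounds the $\phi$ and $\psi$ summands of the gradient separately before adding them.

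Call the instance \emph{good} if the following hold for all indices.
\begin{enumerate}
\item[(G1)] $\|y_{e,j}\|,\|b_{e,i}\|\le d$, \ $\|a_{e,i}\|\le4\sqrt n$, \ $\|x_{e,j}\|\le2\sqrt n$, \ $\ip{x_{e,j}}{\tilde x_{e,j}}\ge\sqrt n/2$, and $|\ip{x_{e,j}}{\tilde x_{e,j'}}|\le\tau$ for $j'<j$.
\item[(G2)] For every halfspace $H$ with $\gamma(H\cap\cK_{e,j})\ge n^3/M$, some $a_{e,i}$ lies in $H\cap\cK_{e,j}$.
\end{enumerate}

\begin{lemma}\label{lem:instance}
The instance is good with probability at least $1-d^{-2}$. For a good instance, $F$ is $1$-Lipschitz and its minimum over the unit ball is negative.
\end{lemma}

This lemma and Lemmas~\ref{lem:consistent}, \ref{lem:top} and~\ref{lem:cover} below are proved in Appendix~\ref{app:main}.

\paragraph{Resisting oracle.}
Let $r_{e,j}(w)=\dist(z_e(w),\Span(x_{e,\le j}))$. This is at least $1$, because of the last coordinate of $z_e$. A query $w$ is \emph{aligned} with $(e,j)$ if $|\ip{\tilde x_{e,j}}{z_e(w)}|\ge3r_{e,j}(w)/\delta$. We treat the output as a last query, and run the optimizer as in Algorithm~\ref{alg:process}.

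\begin{algorithm}[h]
\caption{\textit{Staged optimization process}}\label{alg:process}
\begin{algorithmic}[1]
\STATE Run the optimizer until it submits a query $w$
\FOR{each \emph{stage} $(e,j)\in[E]\times[N]$, in lexicographic order}
\WHILE{$w$ is not aligned with $(e,j)$}
\STATE Answer $w$ with the oracle of $F_{e,j}$. If $w$ was the output, stop
\STATE Run the optimizer until it submits its next query $w$
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:consistent}
With probability at least $1-2d^{-2}$, the instance is good, and every answered query $w$ receives the answer of the oracle of $F$ and has $F(w)\ge\alpha$.
\end{lemma}

Let $s=\lfloor n/\Lambda\rfloor$. A stage is \emph{cheap} if it ends with an aligned query, answers at most $s$ queries, and uses little work. For a real algorithm, this means at most $n^2/100$ operations. For a block machine, it means at most $\frac{n\ell}{100\kappa\Lambda}\min\{1,d/W\}$ probes.

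\begin{lemma}\label{lem:cheap}
If $\delta$ is a small enough universal constant, then for each stage, the probability that the instance is good and the stage is cheap is at most $2^{-n}$.
\end{lemma}

\paragraph{Concluding the proof of the theorems.}
With probability at least $1-2d^{-2}-EN2^{-n}\ge1-1/d$, the event of Lemma~\ref{lem:consistent} holds and no stage is cheap. The budgets in either theorem pay for only $O(d^{1/4}L/\Lambda^2)$ completed stages that are not cheap. By \eqref{eq:stages}, this is less than $EN$. So the process stops by answering the output $\hat w$. The run then coincides with the run on the oracle of $F$, and $F(\hat w)\ge\alpha>\alpha+\min F$. By averaging, there is one good instance on which this happens with probability at least $1-1/d$ over the algorithm's randomness. \qed

\subsection{Proof of Lemma~\ref{lem:cheap}}\label{sec:reduction}
\paragraph{The law of a returned facet.}
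Let $\cK=\cK_{e,j}$, and let $z\in\R^{n+1}$ have last coordinate $1$. Define $h$ by $\gamma\{a\in\cK:\ip az\ge h\}=n^3/M$, and put
\[
\Top(\cK,z)=\{a\in\cK:\ \|a\|\le4\sqrt n,\ \ip az\ge h-2\sigma\}.
\]

\begin{lemma}\label{lem:top}
Suppose the instance is good, and the piece returned at $w$ uses a facet $(b,a)$ of the wall $\cW_{e,j}$. Then $\|z_e(w)\|\le d^3$ and $a\in\Top(\cK_{e,j},z_e(w))$.
\end{lemma}

For $\chi\in\R^{n+1}$, define a probability density that depends on the instance only through $x_{e,\le J}$:
\[
q^{e,J}_\chi(a)\ \propto\ \exp\Big(-\tfrac12\|a-\chi\|^2-d^{10}\sum_{j'\le J}\big(|\ip a{\tilde x_{e,j'}}|-\tau\big)_+\Big).
\]
The next lemma says that the newest slab acts on a returned facet like a translation along $\tilde x_{e,j}$, up to a polynomial factor in density. Alice can apply such a translation to a masked vector.

\begin{lemma}\label{lem:cover}
Let $z$ have last coordinate $1$ and $\|z\|\le d^3$. There is $\beta=\beta(\cK_{e,j},z)\in[0,d^5]$ with the following property. Take either $J=j-1$ and $k=-\beta\ip z{\tilde x_{e,j}}$, or $J=j$ and $k=0$. If $\|\chi-\beta z\|\le d^{-12}$ and $\|\Delta-k\tilde x_{e,j}\|\le d^{-12}$, then
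\[
\gamma(a)\le\frac{2^{O(\Lambda)}}{M}\,q^{e,J}_\chi(a-\Delta)\qquad\text{for all }a\in\Top(\cK_{e,j},z).
\]
The implied constant is universal.
\end{lemma}

\paragraph{Fixing a script.}
Fix a stage $(e,j)$, and write $(y,x)=(y_{e,j},x_{e,j})$. A facet is \emph{new} if it first appears in an answer during this stage. On the event that the instance is good and the stage is cheap, define the \emph{script} of the stage to consist of the following data. Real numbers are recorded to within $d^{-30}$.
\begin{enumerate}
\item The number of answered queries, and the identity of each returned piece apart from the index of its facet. A facet is named by the number of the query at which it first appeared.
\item For each new facet, approximations $\hat\beta,\hat k$ to the numbers of Lemma~\ref{lem:cover} at its first appearance. We use $J=j-1$ for a facet of epoch $e$, and $J=N$, $\hat k=0$ for an earlier epoch.
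\item The numbers $\ip{x}{\tilde x_{e,j'}}$ for $j'\le j$, and the sign of $\ip{\tilde x_{e,j}}{z_e}$ at the aligned query.
\item In finite precision, each returned value, in units of $2^{-\kappa L-1}$, modulo $4$.
\end{enumerate}
A script has $O(s\Lambda+N\log d)=O(n)$ bits, with a constant independent of $\delta$. Item 3 determines $\eta\in(0,1]$ and $x_0\in\Span(x_{e,<j})$ such that $\|\eta x+x_0-\tilde x_{e,j}\|\le d^{-25}$.

Fix a script with $r\le s$ new facets, and one of the at most $M^r$ lists of their indices. Condition on the algorithm's randomness and on the entire instance except $B$, $(y,x)$ and the listed facets. Let $\mathcal E$ be the set of values of these remaining variables for which the instance is good and the stage is cheap, with this script and this list. We will show that
\begin{equation}\label{eq:script}
\PP[\mathcal E]\le\big(2^{O(\Lambda)}/M\big)^r(C_0\delta)^{n/2}.
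\end{equation}
Summing over lists and scripts then gives $2^{O(n)}(C_0\delta)^{n/2}$. This is at most $2^{-n}$ for small $\delta$, which proves the lemma.

\paragraph{Playing the game with the optimizer.}
Everything that we have fixed is known to both players. Bob runs Algorithm~\ref{alg:process} up to the start of the stage, with the listed facets deleted. This does not require $(y,x)$. On $\mathcal E$ it reproduces the true run, because deleting pieces that were never returned changes no answer. Alice then runs the optimizer through the stage, answering each query with the piece named by the script. If a step is undefined or exceeds its budget, the players give up.

When the script calls for a new facet of epoch $e'$ at a query $w$, the players manufacture it as follows. Alice rounds the coordinates of $\hat\beta z_{e'}(w)$ to multiples of $d^{-30}$ to get $\chi$, and obtains a sample $\zeta\sim q_\chi^{e',J}$. They draw a shared standard Gaussian $b'\in\R^p$. Bob sends a rounded vector $Bb'/\sigma^2+\epsilon$, where the rounding error satisfies $\|\epsilon\|\le d^{-13}$. The manufactured facet is
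\[
b=b'+\hat k\eta\sigma y,\qquad a=\zeta+\Delta,\qquad\text{where }\Delta=\hat k(\eta x+x_0)+\epsilon.
\]
Neither player needs to know $(b,a)$. Write $\zeta=(\zeta',\zeta'')\in\R^n\times\R$. The affine function $\phi$ of this facet satisfies
\[
\rho_{e'}\nabla\phi=\Big(\frac{b'}{\sigma^2},\ \Big(\frac{Bb'}{\sigma^2}+\epsilon\Big)+\zeta'+\hat kx_0\Big)+\frac{\hat k\eta}{\sigma}\,g,
\qquad \phi(w)=\ip{\nabla\phi}{w-\bar c_{e'}}+\zeta'',
\]
where $\bar c_{e'}=(-B^\top c_{e'},c_{e'})$. So Alice knows $\nabla\phi$ exactly. Similarly, $\psi_{e,j}(w)=\ip g{w-\bar c_e}/(\sigma\rho_e)$. For each query, Bob sends the relevant vector $\bar c_{e'}$, together with the barrier piece, old facet or old function $\psi$ that the answer uses. This amounts to $O(d)$ numbers, and it lets Alice form the answer.

At the last query, Alice projects $z_e(w)$ orthogonally to $x_{e,<j}$ and normalizes the result. On $\mathcal E$ the query is aligned, so she obtains $\pm\tilde x_{e,j}$ to within $\delta/3$. Using item 3, she then reconstructs $x$ with error at most $2\sqrt n\,\delta/3+1\le\delta\sqrt n$. Thus the players win whenever $B$, $(y,x)$ and the manufactured facets lie in $\mathcal E$.

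\paragraph{Checking the budgets.}
For a block machine, Bob first sends the cache. For each read, Alice sends the name of the block, and Bob sends its content at the start of the stage. Alice keeps track of her own writes and samples $\zeta$ herself. Bob sends the numbers above with $O(\kappa L)$ bits each. This suffices for the rounded summands of each gradient. It also gives each value to within one rounding unit, so item 4 determines the rounded value. In total, Alice sends at most $n\ell/4$ bits, and Bob sends at most
\[
10^{-4}d^2L+\frac{nd\ell}{100\kappa\Lambda}+O(\kappa sdL)\le\frac{n^2\ell}{8}.
\]

For a real algorithm, Bob follows the computation tree and dictates its operations. He loads every operand that is a constant or predates the stage, including such coordinates of queries. He learns $\chi$ through $O(d\log d)$ sign tests, samples $\zeta$, and loads it along with the other data for that query. He also loads the earlier vectors of the epoch and the scalars Alice needs. There are at most $n^2/50+O(d(s+N))\le n^2/8$ loads and fewer than $d^4$ instructions. So in both models, Proposition~\ref{prop:game} bounds the winning probability by $(C_0\delta)^{n/2}$.

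\paragraph{Changing measure.}
In the true experiment, the listed facets have product Gaussian density. In the protocol, the density of a new facet given $B$, $(y,x)$ and the previous facets is
\[
\gamma(b-\hat k\eta\sigma y)\,q_\chi^{e',J}(a-\Delta).
\]
We compare the two on $\mathcal E$. Lemma~\ref{lem:top} gives $\|z_{e'}\|\le d^3$, hence $|k|\le d^8$, and it places $a$ in the relevant set $\Top$. The accuracy of the script ensures that $\chi$ and $\Delta$ meet the hypotheses of Lemma~\ref{lem:cover}. Also $\|b\|\le d$ and $\|\hat k\eta\sigma y\|\le2d^9\sigma$, so $\gamma(b)\le2\gamma(b-\hat k\eta\sigma y)$. Hence on $\mathcal E$, the true joint density is at most $(2^{O(\Lambda)}/M)^r$ times the joint density in the protocol. This proves \eqref{eq:script}. \qed

\appendix
\section{Supplementary Facts}\label{app:facts}
Besides standard Gaussian and spherical tail bounds, we use the following results.
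\begin{enumerate}
\item[(F1)] \cite{VC71,BEHW89} Let a class of sets have VC dimension at most $V$. A sample of $M\ge8/\epsilon$ independent points misses some set of measure at least $\epsilon$ with probability at most $2(2M+1)^V2^{-\epsilon M/2}$. Moreover, some sample of size polynomial in $V/\epsilon$ approximates the measure of every set in the class to within $\epsilon$.
\item[(F2)] \cite{GJ95} Consider a family of sets defined by a Boolean formula in $S$ polynomial inequalities of degree at most $R$, with $t$ real parameters. Its VC dimension is $O(t\log(2SR))$.
\item[(F3)] \cite{Ren92,BPR06} Consider a formula with $k$ real variables, a bounded number of quantifier blocks, and $S$ polynomials of degree at most $R$. It has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(2SR)^{k^{O(1)}}$. Also, the boundary of a semialgebraic set and the set of discontinuities of a semialgebraic map are nowhere dense.
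\item[(F4)] \cite{BL23} Let $\epsilon\le1$. A uniform point of the unit ball of $\R^k$ is within $\epsilon$ of the zero set of a given nonzero polynomial of degree $R\ge1$ with probability at most $(16kR)^k\epsilon$.
\item[(F5)] (Waist inequality \cite{Gro03,Kla17}.) For $t\le k$, every continuous map $\R^k\to\R^t$ has a fiber whose $\epsilon$-neighborhood has Gaussian measure at least that of the centered $\epsilon$-ball in $\R^t$. The latter is at least $(\epsilon/(3t))^t$ for $\epsilon\le1$. The same conclusion holds for the uniform measure on an open cube of side at most $1$, since that measure is a $1$-Lipschitz image of the Gaussian.
\end{enumerate}

\section{Supplement to Section~\ref{sec:game}}\label{app:real}
In this section, $\poly$ denotes a quantity bounded by a universal power of $d$, independently of $\sigma$. A set is \emph{tame} if it lies in $\R^{\poly}$ and is a Boolean combination of $2^{\poly}$ polynomial inequalities of degree $2^{\poly}$. The coefficients may be arbitrary. By (F3), a bounded number of quantifier blocks preserves tameness.

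\begin{lemma}\label{lem:tame}
Let $t=\lfloor n^2/8\rfloor$, and let the sets $\cG_\theta\subseteq[-2d,2d]^d$, $\theta\in\R^t$, be the fibers of a tame set. Fix $x'$ and $\eta\ge2^{-\poly}$. If $\ell\ge d^{C_1}$ for a large enough constant $C_1$, then
\[
\PP_B[\exists\theta:\ \Exc(B,\cG_\theta,x')>\eta]\le\eta.
\]
\end{lemma}
\begin{proof}
\emph{Each parameter serves a thin set of matrices.} Suppose $\|B'-B\|_F\le\sigma^2$. Then $T_{B'}(y,x)=T_B(y,x+\Delta)$ with $\Delta=(B'-B)y/\sigma$. Outside a set of $y$ of $\nu$-measure $O(d\sqrt\sigma)$, we have $\|y\|_\infty\le\sigma^{-1/2}$, and so $\|\Delta\|_1\le d\sqrt\sigma$.

The density $\varphi$ has bounded variation. Translating one coordinate at a time shows that a shift by $\Delta$ changes $\varphi^{\otimes n}$, or its restriction to a ball, by $O(\|\Delta\|_1)$ in $L^1$. Hence replacing $B$ by $B'$ changes the excess by $O(d\sqrt\sigma)$. For large $C_1$, this is less than $\eta/2-\sigma^{n/3}$. Lemma~\ref{lem:oneset} therefore gives, for each $\theta$,
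\begin{equation}\label{eq:thin}
\PP_B\big[B\text{ is within }\sigma^2\text{ of some }B'\text{ with }\Exc(B',\cG_\theta,x')\ge\eta/2\big]\le\sigma^{n^2/2}.
\end{equation}

\emph{A continuous choice of parameter.} By (F1) and (F2), we can replace $\nu$ by an empirical measure on $2^{\poly}$ points and change the excess by at most $\eta/4$, for all $(B,\theta)$ at once. The pairs with empirical excess at least $3\eta/4$ form a tame set $Z$. It contains every pair with excess above $\eta$, and all its pairs have excess at least $\eta/2$.

Suppose the lemma fails. Then the projection of $Z$ to the cube of matrices has probability above $\eta$. Restrict $Z$ to the points where $\|\theta\|\le1/\zeta$ and where each defining polynomial is either zero or at least $\zeta$ in absolute value. These restrictions are compact and tame, and they exhaust $Z$ as $\zeta\to0$. So we may assume that $Z$ is compact.

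Let $X$ be its projection, and let $\theta(B)$ be the lexicographically least parameter above $B\in X$. Let $Y$ be the union of the boundary of $X$ and the set of discontinuities of $\theta(\cdot)$. By (F3), $Y$ is tame and nowhere dense. It is therefore contained in the zero set of the product of its nonzero defining polynomials, which has degree $2^{\poly}$.

The cube of matrices occupies a $2^{-\poly}$ fraction of the unit ball. By (F4), some point of $X$ is at distance at least $2^{-\poly}$ from $Y$. Around this point there is a cube of side $2^{-\poly}$ that lies in $X$ and on which $\theta(\cdot)$ is continuous.

By (F5), some fiber of $\theta(\cdot)$ has a $\sigma^2$-neighborhood of probability at least $2^{-\poly}\sigma^{2t}\ge2^{-\poly}\sigma^{n^2/4}$. This contradicts \eqref{eq:thin} when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}(b)]
As in part (a), fix the shared randomness and pass to $\nu$. Let Alice round her guess as before, using $\poly$ further sign tests. The \emph{shape} of an execution consists of its instructions, observed signs and rounded guess, but not the loaded numbers. There are $S\le2^{\poly}$ shapes.

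For a given shape, let $\cG_\theta$ be the set of $g\in[-2d,2d]^d$ that produce those signs when the numbers $\theta$ are loaded. Introducing one existential variable per instruction shows that this family is tame. Apply Lemma~\ref{lem:tame} to every shape, with $\eta=d^{-n}/S$.

For fixed $B$, Bob's strategy assigns at most one $\theta$ to each shape, and the resulting sets are disjoint. So the probability of a win under $\nu$ is at most $(2e^5\delta)^{n/2}+2d^{-n}$. Multiplying by $C^{6n}$ completes the proof.
\end{proof}

\section{Supplement to Section~\ref{sec:main}}\label{app:main}
We first record some consequences of (G1).

Since $\rho_e\ge\sigma^{3/11}$, every piece of every $f_{e,j}$ has gradient norm at most $\sigma^{-3}$, and absolute value at most $\sigma^{-3}$ on the unit ball. After scaling by $\lambda_e$, both are at most $\sigma^5$. Call $w$ \emph{near} if $\|Aw\|_\infty\le\sigma^4$. At any other point the barrier exceeds $\sigma^4/4$, so it strictly dominates all other pieces.

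At a near point, the mask terms of $\psi_{e,j}$ and $\phi_{e,i}$ are at most $\sigma$ in absolute value. Every piece of $f_{e,j}$ outside the guard is then at most $d\|z_e\|$. On the other hand,
\begin{equation}\label{eq:guard}
\|z_e\|>d^3\quad\Longrightarrow\quad d^2(\|z_e\|_\infty-d^2)\ge d^{3/2}\|z_e\|/2>d\|z_e\|.
\end{equation}
Finally, for $e'>e$ we have $\|c_{e'}-c_e\|\le2\rho_ed\sqrt N\le\rho_ed^2/4$.

\subsection{Proof of Lemma~\ref{lem:instance}}
A given facet violates (G1) with probability at most $2e^{-3n}$. The conditions on $x$ and $y$ fail with total probability at most $EN2^{-\Omega(n)}+2EN^2e^{-\tau^2/2}$. Given $\cK_{e,j}$, the sets $H\cap\cK_{e,j}$ have VC dimension at most $n+2$. So (F1), with $\epsilon=n^3/M$, shows that (G2) fails with probability at most $EN2^{-n}$. A union bound gives the first claim. The Lipschitz bound follows from the estimates above, since the rows of $A$ have norm at most $2$.

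Let $w^*=(-B^\top c_{E+1},c_{E+1})$. This point lies in the unit ball and has $Aw^*=0$, so the barrier is negative there. For every epoch, $z_e(w^*)=d\sum_j\tilde x_{e,j}+z'$ with $\|z'\|\le2$. Hence the guard is negative, and
\begin{align*}
\cW_{e,N}(w^*)&\le d\tau N+8\sqrt n\le2d\tau N,\\
\psi_{e,j}(w^*)&\ge d(\sqrt n/2-N\tau)-4\sqrt n\ge d\sqrt n/3.
\end{align*}
Since $DN^2\tau\le\sqrt n/8$, each remaining piece of $f_{e,N}$ is at most $1+d\sqrt n/4-d\sqrt n/3<0$. \qed

\subsection{Proof of Lemma~\ref{lem:consistent}}
\paragraph{Later slabs do not matter.}
The run up to the end of stage $(e,j)$ does not depend on $x_{e,>j}$. Consider a query answered in that stage, and let $a$ belong to the first maximizing facet of $\cW_{e,j}$. Given the run so far and the facets, each $\tilde x_{e,j'}$ with $j'>j$ is uniform on the unit sphere of a subspace of dimension $n-j$. If $\|a\|\le4\sqrt n$, then
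\[
\PP[|\ip a{\tilde x_{e,j'}}|>\tau]\le2e^{-(n-j)\tau^2/(32n)}\le2e^{-10\Lambda}.
\]
There are at most $d^2L$ queries and $N$ values of $j'$. So with probability at least $1-2d^{-2}$, the instance is good and all these facets lie in $\cK_{e,N}$. On this event, every returned piece is a piece of $F$.

It remains to show that at an answered query $w$, we have $F_{e,j}(w)\ge\alpha$, and the pieces of $F$ missing from $F_{e,j}$ are strictly smaller. If $w$ is not near, both claims follow from the dominance of the barrier. So let $w$ be near. Drop the index $e$, and write $z=z_e(w)$, $r=r_{e,j}(w)$, $\cK=\cK_{e,j}$ and $\cW=\cW_{e,j}(w)$.

\paragraph{A lower bound on the wall.}
We claim that
\begin{equation}\label{eq:wall}
\ip{a_0}z\le\cW+\sigma\qquad\text{whenever }a_0\in\tfrac12\cK\text{ and }\|a_0\|\le\sqrt n.
\end{equation}
The set $U=\{a\in\frac12\cK:\ip az\ge0,\ \ip a{a_0}\le2\sqrt n\}$ has $\gamma(U)\ge\frac12-2Ne^{-\tau^2/8}-e^{-2}\ge\frac14$. Therefore $\gamma(a_0+U)\ge\frac14e^{-n/2-2\sqrt n}\ge n^3/M$. Since $a_0+U\subseteq\{a\in\cK:\ip az\ge\ip{a_0}z\}$, the claim follows from (G2).

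\paragraph{Later terms do not matter.}
We apply \eqref{eq:wall} three times.

First, take $a_0$ of length $\sqrt n$ along the component of $z$ orthogonal to $x_{\le j}$. This gives $\sqrt n\,r\le\cW+\sigma$, and in particular $\cW\ge1$.

Second, take $a_0=\pm x_{j'}/2$ for $j'>j$. This gives $|\psi_{j'}(w)|\le3\cW$.

Third, take $\pm\frac12$ times the projection of $x_j$ onto $\Span(x_{<j})$. Since $w$ is not aligned, we get
\[
|\psi_j(w)|\le2(\cW+\sigma)+2\sqrt n\cdot3r/\delta+\sigma\le9\cW/\delta.
\]
As $D=20/\delta$, term $j$ of $f_{e,j}$ is at least $1$, and it strictly exceeds every term $j'>j$ of $f_{e,N}$. In particular, $F_{e,j}(w)\ge\lambda_e\ge\alpha$.

\paragraph{Later epochs do not matter.}
Combining $f_{e,j}(w)\ge1$ with \eqref{eq:guard} gives $f_{e,j}(w)\ge\|z\|/d^3$. For $e'=e+k$ with $k\ge1$, we have $\|z_{e'}(w)\|\le d^{3k+2}\|z\|$. Hence $f_{e',N}(w)\le d^{3k+4}\|z\|$. Since $\lambda_{e'}=d^{-11k}\lambda_e$, it follows that $\lambda_{e'}f_{e',N}(w)<\lambda_ef_{e,j}(w)$. \qed

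\subsection{Proof of Lemma~\ref{lem:top}}
The query is near, since the barrier was not returned. By \eqref{eq:guard}, $\|z_e\|\le d^3$. By (G2), some facet in $\cK_{e,j}$ has inner product at least $h$ with $z_e$. The returned facet maximizes $\phi_{e,i}(w)$ among the facets of this wall, and all mask terms are at most $\sigma$ in absolute value. So $\ip a{z_e}\ge h-2\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
\paragraph{From a cap to a tilted Gaussian.}
Drop the index $e$, and let $p_0=n^3/M$. The function $S(t)=\gamma\{a\in\cK:\ip az\ge t\}$ is smooth, and it is log-concave by Pr\'ekopa's theorem. Put $\beta_0=-S'(h)/S(h)>0$. Then $S(h+t)\le\min\{1,p_0e^{-\beta_0t}\}$ for all real $t$.

We first bound $\beta_0$. Conditional on $a\in\cK$, we can write $\ip az=X+rG$. Here $|X|\le\tau\sqrt N\|z\|\le d^4$, $1\le r\le d^3$, and $G$ is a standard normal independent of $X$. Since $S(0)\ge1/4>p_0>e^{-2n}$, we get $0\le h\le2d^4$. The hazard rate of a standard normal at $t$ is at most $1+|t|$. Hence $\beta_0\le1+3d^4\le d^5$.

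Set $\beta=(1-1/n)\beta_0$. Splitting the integral below at $t=(\ln p_0)/\beta_0$ gives
\[
\int_\cK e^{\beta(\ip az-h)}\,d\gamma(a)=\int_\R\beta e^{\beta t}S(h+t)\,dt\le np_0^{1-1/n}\le2np_0.
\]
Let $\pi$ be the density of $N(\beta z,I)$ conditioned on $\cK$. On $\Top(\cK,z)$ we obtain
\[
\gamma(a)\le2np_0\,e^{2\beta\sigma}\,\pi(a)\le4np_0\,\pi(a).
\]

\paragraph{Softening the slabs.}
Both $\pi(a)$ and $q^J_{\beta z}(a-k\tilde x_j)$ factor over the directions $\tilde x_1,\dots,\tilde x_j$ and their orthogonal complement. On the complement, the two factors agree.

Along a direction $\tilde x_{j'}$, the factor of $\pi$ is proportional to $f(t)=e^{-(t-t_0)^2/2}$ on $[-\tau,\tau]$, where $|t_0|\le d^8$. On this interval $\ln f$ is $2d^8$-Lipschitz, so the normalized factor is at most $4d^8$. Outside the interval, $\ln f$ grows at rate at most $d^8$. Replacing the hard constraint by a penalty of slope $d^{10}$ therefore multiplies the normalizing constant by at most $1+1/d$. Over all $j'\le J$, this costs a factor of at most $2$.

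If $J=j-1$, the factor of $q^J_{\beta z}(a-k\tilde x_j)$ along $\tilde x_j$ is the standard normal density. On $[-\tau,\tau]$ it is at least $e^{-\tau^2/2}/\sqrt{2\pi}$. So in both cases,
\[
\pi(a)\le8\sqrt{2\pi}\,d^8e^{\tau^2/2}\,q^J_{\beta z}(a-k\tilde x_j).
\]

\paragraph{Perturbing the parameters.}
In the range under consideration, the gradient of $\ln q^J_\chi(a')$ in $a'$ has norm at most $\|a'-\chi\|+d^{10}\sqrt N\le d^{11}$. Its gradient in $\chi$ is $a'$ minus the mean of $q^J_\chi$. This mean vanishes at $\chi=0$. It is $1$-Lipschitz in $\chi$, because $q^J_\chi$ is $1$-strongly log-concave and so has covariance at most $I$. The gradient in $\chi$ thus has norm at most $d^9$. Perturbations of size $d^{-12}$ therefore change the density by a factor of at most $2$. Since $e^{\tau^2/2}=2^{O(\Lambda)}$, the lemma follows. \qed

\end{document}
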